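\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\begin{document}

\title{Feedback between visible observables and the existence of super-linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system is super-linearizable if finitely many observables can be adjoined to its state so that the enlarged state has affine dynamics. We attach to $\dot x=Ax+D+\sum_i\kappa_i g_ip_i(x)$ a directed graph that records how the nonlinear terms $p_i$, the visible observables, act on one another through the linear part. For polynomial $p_i$, we prove that the system is super-linearizable for every gain vector $\kappa$ if this graph is acyclic, and for almost no $\kappa$ otherwise. If the $p_i$ are only smooth and $A$ is Hurwitz, super-linearizability for a set of gains of positive measure forces them to be polynomials. We deduce that the sufficient condition of Belabbas and Chen is necessary for almost all coefficients on any fixed set of monomials. With no genericity assumption, we characterize the super-linearizable polynomial systems with one visible observable, and we show that a controllable and observable Lur'e system of order at least two, with a smooth scalar characteristic, is super-linearizable only if it is affine. Finally, for acyclic polynomial systems of fixed degree $d\ge2$ with a fixed number $r\ge1$ of visible observables, the worst-case number of hidden observables in dimension $n$ is asymptotic to $n^{d^r}/(d^r)!$.
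\end{abstract}

\section{Introduction}

We study systems of the form
\begin{equation}\label{eq:sys}
\dot x=f_\kappa(x):=Ax+D+\sum_{i=1}^r\kappa_i\,g_i\,p_i(x),\qquad x\in\R^n,
\end{equation}
where the $g_i\in\R^n$ are nonzero constant vectors, the $p_i$ are smooth functions without constant or linear terms, and the $\kappa_i$ are real gains. Every smooth vector field can be written in this way. Such a system is {\em super-linearizable} if one can adjoin finitely many functions of $x$, called observables, to the state and obtain an affine system. These are the finite-dimensional instances of the embeddings of Koopman~\cite{koopman} and Carleman~\cite{carleman}. Belabbas~\cite{belabbas} divided the observables into visible ones, which occur in the original equations as the $p_i$ do, and hidden ones, which are needed to close the enlarged system. He found the least number of visible observables and asked about the hidden ones.

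The visible observables can be read from the equations. The basic question is whether finitely many hidden observables suffice to close them. Consider
\begin{equation}\label{eq:ex}
\begin{cases}
\dot x_1=-x_1+ax_3\\
\dot x_2=-x_2+\kappa_1x_1^2\\
\dot x_3=-x_3+\kappa_2x_2^2.
\end{cases}
\end{equation}
When $a=0$, the observable $x_1^2$ drives $x_2^2$ and nothing is fed back. The hidden observables $x_1^2x_2$ and $x_1^4$ then close the system. When $a\neq0$, the linear part feeds $x_2^2$ back into $x_1^2$, and we will see that no finite set of observables closes the system if $\kappa_1\kappa_2\neq0$. Our main result is that, for polynomial systems and almost all gains, the presence of feedback between the visible observables decides the question.

Super-linearizable polynomial vector fields are those with a polynomial flow~\cite{cz,essen}, and they were classified in the plane by Bass and Meisters~\cite{bm}. In arbitrary dimension, Belabbas and Chen~\cite{bc} proved that $f$ is super-linearizable if the product of the entries $\partial f_j/\partial x_i$ along every cycle of its dependency graph is constant, and they left the converse for future work. The converse results known to us concern a single visible observable and also restrict the hidden ones. In~\cite{balanced} their degrees may not exceed that of the visible observable, in~\cite{monomial} the observables are monomials, and in~\cite{yc} there are no hidden observables. The least dimension of a super-linearization, when one exists, is determined in~\cite{kb}. Acyclicity is also known to govern when monomial vector fields generate a finite-dimensional Lie algebra~\cite{als,agl}. Our hypothesis concerns the individual fields $f_\kappa$, each with its own observables, and assumes nothing about the Lie algebra they generate. We place no restriction on the number, degree or form of the hidden observables.

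The proof has three parts. First, we linearize along all trajectories at once and regard the gain around a loop as a Volterra kernel that depends on the initial state. For a super-linearizable polynomial system, the open-loop kernel $T$ and the closed-loop kernel $R$ are both polynomials in that state. For a single loop they satisfy $R=T*(\one+R)$. Volterra composition has no zero divisors, so a comparison of degrees rules this out (Theorem~\ref{th:loop}). Next, Lemma~\ref{lem:all} shows that super-linearizability holds for all gains or for almost none, which lets us switch off everything but a shortest loop. Last, in the absence of loops we construct the observables from a weighted degree (Proposition~\ref{prop:cascade}). For a single non-polynomial observable, we replace the degree argument by an analysis in complex time.

\paragraph*{Notation and conventions}
We write $\dd h$ for the Jacobian of $h$ and $\cL_fh=\dd h\,f$ for its Lie derivative. The Lie derivative acts entrywise on vector-valued maps, including the identity map, which we denote by $x$. The flow of $f$ is $\phi_t$, and $\partial$ or a prime denotes the derivative of a function of one variable. A function $p$ has no constant or linear term if $p(0)=0$ and $\dd p(0)=0$. An {\em exponential polynomial} is a finite sum $\sum_\lambda q_\lambda(t)e^{\lambda t}$ with $\lambda\in\C$ and $q_\lambda\in\C[t]$. Its {\em exponents} are the $\lambda$ with $q_\lambda\ne0$. Cycles in a directed graph have no repeated nodes, and a self-loop is a cycle.

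\section{Statement of the main results}

We use the definition of~\cite{belabbas} with the control set to zero. A super-linearization of a control system is also one of its drift, so the obstructions below apply to control systems as well.

\begin{definition}[Super-linearization]\label{def:sl}
A {\em super-linearization} of $\dot x=f(x)$ consists of a smooth map $P:\R^n\to\R^m$ and an affine system $\dot z=A_\ell z+D_\ell$ on $\R^{n+m}$ such that, for each $x$, the solution with $z(0)=(x,P(x))$ has $\phi_t(x)$ as its first $n$ entries for as long as $\phi_t(x)$ exists. The observable $P_j$ is {\em visible} if $z_{n+j}$ occurs in one of the first $n$ equations, and {\em hidden} otherwise.
\end{definition}

Let $\cC_i:=\spn\{A^kg_i:k\ge0\}$. It is the set of directions in which $p_i$ can move the state through the linear part.

\begin{definition}[Feedback graph]
The {\em feedback graph} $\Gamma$ of~\eqref{eq:sys} has nodes $1,\dots,r$. It has an edge $i\to j$, possibly with $i=j$, if $\dd p_j$ does not vanish identically on $\cC_i$, that is, if
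$$\dd p_j(x)A^kg_i\not\equiv0\quad\mbox{for some }0\le k<n.$$
A cycle of $\Gamma$ is {\em isolated} if it shares no node with any other cycle.
\end{definition}

The graph does not depend on $\kappa$ and is unchanged by linear changes of variables. For~\eqref{eq:ex}, it is the edge $1\to2$ when $a=0$ and the cycle $1\to2\to1$ otherwise.

\begin{definition}[Cascade]
A system is a {\em cascade} if, after a linear change of variables, its state splits into blocks $x^0,\dots,x^q$ with
$$\dot x^j=A_jx^j+h_j(x^0,\dots,x^{j-1}),\qquad j=0,\dots,q,$$
where the $A_j$ are constant matrices and the $h_j$ are polynomial maps.
\end{definition}

Our main result is the following.

\begin{theorem}\label{th:main}
Assume that the $p_i$ are polynomials, or that $A$ is Hurwitz. The following are equivalent.
\begin{enumerate}
\item[(1)] $f_\kappa$ is super-linearizable for all $\kappa$ in a subset of $\R^r$ of positive Lebesgue measure.
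\item[(2)] The $p_i$ are polynomials and $\Gamma$ has no cycle.
\item[(3)] There is one polynomial map $P$ that gives the observables of a super-linearization of $f_\kappa$ for every $\kappa\in\R^r$.
\end{enumerate}
When these hold, one linear change of variables puts all the $f_\kappa$ in cascade form.
\end{theorem}

The data $A$, $D$, $g_i$, $p_i$ are fixed and need not be generic. Letting all coefficients vary gives a converse to the theorem of~\cite{bc}. Fix a finite set $\mathcal M$ of monomial vector fields $x^\alpha e_b$, where $e_1,\dots,e_n$ is the standard basis. Its {\em dependency graph} has nodes $1,\dots,n$, and an edge $a\to b$ if some $x^\alpha e_b\in\mathcal M$ has $\alpha_a>0$. The edge is {\em nonlinear} if this monomial can be chosen with $|\alpha|\ge2$.

\begin{corollary}\label{cor:structural}
If no cycle of the dependency graph contains a nonlinear edge, every vector field in $\spn\mathcal M$ is super-linearizable. Otherwise, the super-linearizable ones form a set of measure zero in $\spn\mathcal M$.
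\end{corollary}

The first assertion is the theorem of~\cite{bc}. The second one, like Theorem~\ref{th:main}, rests on an obstruction that needs no genericity.

\begin{theorem}\label{th:loop}
Assume that the $p_i$ are polynomials and that $\Gamma$ has an isolated cycle. If $\kappa_i\ne0$ at every node $i$ of this cycle, then $f_\kappa$ is not super-linearizable.
\end{theorem}

Two examples show that the hypotheses are needed. The feedback graph of
$$\dot x_1=x_2,\qquad \dot x_2=x_3+\kappa_1x_1^2,\qquad \dot x_3=\kappa_2x_1x_2$$
has all four possible edges. When $2\kappa_1+\kappa_2=0$, the system is linear in the variables $(x_1,x_2,x_3+\kappa_1x_1^2)$, and the polynomials of degree at most two in these variables super-linearize it. Thus overlapping loops can cancel at exceptional gains. Next, define $h$ by $h(w+w^3)=1+3w^2$ and consider
\begin{equation}\label{eq:smoothex}
\dot x_1=\kappa\,x_2^2h(x_1),\qquad \dot x_2=-x_2.
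\end{equation}
With $x_1=w+w^3$ we get $\dot w=\kappa x_2^2$, so the functions $w^ix_2^j$ with $2i+j\le6$ super-linearize~\eqref{eq:smoothex} for every $\kappa$. Yet its graph has a self-loop. Hence, for smooth $p_i$, the Hurwitz assumption cannot be weakened to marginal stability.

When $r=1$ every cycle is isolated, and we obtain a criterion valid for each individual system. It extends beyond polynomials.

\begin{theorem}\label{th:one}
Let $f(x)=Ax+D+gp(x)$ be as in~\eqref{eq:sys}. Assume that $p$ is the restriction of an entire function on $\C^n$, or that $p$ is smooth and $f$ has constant divergence. Then $f$ is super-linearizable if and only if
\begin{enumerate}
\item[(i)] $\dd p(x)A^kg\equiv0$ for $0\le k<n$, and
\item[(ii)] the functions $\cL_{Ax+D}^k\,p$, $k\ge0$, span a finite-dimensional space.
\end{enumerate}
If $p$ is a polynomial, (ii) always holds.
\end{theorem}

In particular, the canonical form of~\cite{balanced} for one visible observable holds without the assumption on the degrees of the hidden observables. By~\eqref{eq:smoothex}, some hypothesis on a general smooth $p$ is needed. For the classical Lur'e system, smoothness is enough.

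\begin{theorem}\label{th:lure}
Let $n\ge2$, let $g$ be a column vector and $c$ a row vector with $(A,g)$ controllable and $(A,c)$ observable, and let $\psi:\R\to\R$ be smooth. Then $\dot x=Ax+g\psi(cx)$ is super-linearizable if and only if $\psi$ is affine.
\end{theorem}

This fails for $n=1$, since the solutions of $\dot x=\sqrt{1+x^2}$ satisfy $\ddot x=x$.

We finally count the hidden observables. Let $F(x):=f(x)-f(0)-\dd f(0)x$ be the nonlinear part of $f$, and set $m_v(f):=\dim\spn F(\R^n)$. If $f$ is super-linearizable, this is its least number of visible observables, by~\cite[Theorem 3]{belabbas}. We let $m_h(f)$ be the least number of hidden observables among the super-linearizations with $m_v(f)$ visible ones. The constraint is needed because, when $F\ne0$, a generic linear recombination of the observables makes all of them visible.

\begin{theorem}\label{th:hidden}
Let $d\ge2$ and $n>r\ge1$. Every cascade $f$ on $\R^n$ of degree at most $d$ with $m_v(f)=r$ has a super-linearization with $r$ visible and $m_h(f)$ hidden observables, all of them polynomials of degree at most $d^r$. Over all such cascades,
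$$\binom{n-r-1+d^r}{d^r}\ \le\ n+r+1+\max_f m_h(f)\ \le\ \binom{n+d^r}{d^r}.$$
For fixed $d$ and $r$, the maximum is therefore asymptotic to $n^{d^r}/(d^r)!$ as $n\to\infty$.
\end{theorem}

\section{Proof of the main results}

We begin with a known reformulation of Definition~\ref{def:sl}; see~\cite{bc,cz,kb}. Set
$$V_f:=\spn\{1,\ \cL_f^kx_i:\ k\ge0,\ 1\le i\le n\}.$$

\begin{lemma}\label{lem:basic}
For a smooth vector field $f$, the following are equivalent: (a) $f$ is super-linearizable; (b) $\dim V_f<\infty$; (c) $\chi(\cL_f)x=0$ for some nonzero real polynomial $\chi$. In this case, $m_h(f)=\dim V_f-n-1-m_v(f)$, and this value is attained with observables in $V_f$. Moreover $f$ is complete, and
\begin{equation}\label{eq:flow}
\phi_t(x)=\sum_{k<\deg\chi}\theta_k(t)\,\cL_f^kx,
\end{equation}
where the $\theta_k$ are exponential polynomials that satisfy $\chi(\partial)\theta_k=0$ and do not depend on $x$.
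\end{lemma}

\begin{proof}
Given a super-linearization, differentiate $k$ times at $t=0$ to see that $\cL_f^kx$ is an affine function of $(x,P(x))$. Thus $\dim V_f\le n+m+1$.

Suppose that $V_f$ is finite-dimensional. Write $F=\sum_{i\le m_v(f)}g_ip_i$ in a basis $g_i$ of $\spn F(\R^n)$. The functions $1$, $x_j$, $p_i$ are linearly independent elements of $V_f$. Complete them to a basis $(1,x,P)$. Since $\cL_fV_f\subseteq V_f$, the vector $(x,P(x))$ obeys an affine equation along trajectories, and the visible observables are exactly the $p_i$. This proves that (a) and (b) are equivalent, and gives $m_h(f)$.

The Cayley--Hamilton theorem gives (b)$\Rightarrow$(c), and the converse is clear. Under (c), every trajectory solves $\chi(\partial)x(t)=0$. This gives~\eqref{eq:flow} and excludes finite escape times.
\end{proof}

We use~\eqref{eq:flow} to extend $\phi_t(x)$, and its derivatives in $x$, to complex $t$.

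\subsection{Proof of Theorem~\ref{th:loop}}

Equip the entire functions of $(t,s)\in\C^2$, which we call kernels, with the associative product
$$(K*L)(t,s):=\int_s^tK(t,\tau)L(\tau,s)\,d\tau.$$
Let $\cV$ be the algebra obtained by adjoining a unit $\one$. Let $\cV[x]$ be the ring of polynomials in the central variables $x_1,\dots,x_n$ with coefficients in $\cV$. The computation in the next proof goes back to Volterra's theory of composition~\cite{volterra}.

\begin{lemma}\label{lem:domain}
If $K,L\in\cV[x]$ are nonzero, then $K*L\ne0$ and $\deg(K*L)=\deg K+\deg L$.
\end{lemma}

\begin{proof}
It suffices to show that $\cV$ has no zero divisors, for then leading coefficients in a graded monomial order multiply. Write two nonzero kernels as $K=(t-s)^aK_0$ and $L=(t-s)^bL_0$, where $K_0$ and $L_0$ do not vanish identically on the diagonal. With $\tau=s+\theta(t-s)$,
$$(K*L)(t,s)=(t-s)^{a+b+1}\int_0^1(1-\theta)^a\theta^bK_0(t,\tau)L_0(\tau,s)\,d\theta.$$
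At $t=s$ the integral is a positive multiple of $K_0(s,s)L_0(s,s)\not\equiv0$. Hence $K*L$ is nonzero and vanishes on the diagonal to higher order than $K$ and $L$. For $c\ne0$, it follows that $(c\one+K)*L=cL+K*L$ is nonzero, and likewise $K*(c\one+L)$. Finally, if two factors have nonzero components along $\one$, so does their product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:loop}]
Delete the terms with $\kappa_i=0$ and absorb the other gains into the $g_i$. The cycle remains isolated; label it $1\to2\to\dots\to k\to1$. Suppose that the resulting field $f$ is super-linearizable.

The transition matrix of the variational equation $\dot\xi=\dd f(\phi_t(x))\xi$ is
$$\Phi(t,s;x)=\dd\phi_{t-s}(\phi_s(x)).$$
Define the open-loop and closed-loop kernels
$$T_{ji}:=\dd p_j(\phi_t(x))\,e^{(t-s)A}g_i,\qquad R_j:=\dd p_j(\phi_t(x))\,\Phi(t,s;x)\,g_1.$$
By~\eqref{eq:flow}, $\phi_t(x)$ is a polynomial in $x$ whose coefficients are entire in $t$. Hence $T_{ji}$ and $R_j$ belong to $\cV[x]$.

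If there is no edge $i\to j$, then $T_{ji}=0$. If there is one, the value of $T_{ji}$ at $t=0$ is $\dd p_j(x)e^{-sA}g_i$, which vanishes at $x=0$ but not identically. Thus
\begin{equation}\label{eq:degT}
\deg T_{ji}\ge1\quad\mbox{for every edge }i\to j.
\end{equation}

Variation of constants gives
$$\Phi(t,s;x)g_1=e^{(t-s)A}g_1+\sum_i\int_s^te^{(t-\tau)A}g_i\,R_i(\tau,s;x)\,d\tau.$$
Multiply on the left by $\dd p_j(\phi_t(x))$. With $U_1:=\one+R_1$ and $U_i:=R_i$ for $i\neq1$, we obtain
\begin{equation}\label{eq:closed}
R_j=\sum_iT_{ji}*U_i.
\end{equation}

Let $I$ be the set of nodes reachable from $1$, including $1$, and let $\cC_I:=\sum_{i\in I}\cC_i$. For $i\notin I$, the form $\dd p_i$ vanishes on $\cC_I$. Hence every matrix $\dd f(x)$ preserves $\cC_I$. It follows that $\Phi g_1\in\cC_I$, and that $U_i=0$ for $i\notin I$.

Now let $j$ be a node of the cycle. A nonzero term in~\eqref{eq:closed} requires an edge $i\to j$ with $i\in I$. Since $i$ is then reachable from $j$, this edge lies on a cycle through $j$. Our cycle is isolated, so $i$ is the predecessor of $j$ on it. Applying~\eqref{eq:closed} around the cycle, we get
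\begin{equation}\label{eq:loop}
R_1=T_{1k}*T_{k,k-1}*\cdots*T_{21}*(\one+R_1),
\end{equation}
which reads $R_1=T_{11}*(\one+R_1)$ if $k=1$. The coefficients of $R_1$ have no component along $\one$, so $\one+R_1\ne0$. By Lemma~\ref{lem:domain}, $R_1\ne0$, and then $\deg(\one+R_1)=\deg R_1$. Taking degrees in~\eqref{eq:loop} and using~\eqref{eq:degT} gives $\deg R_1\ge k+\deg R_1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:structural}}

\begin{lemma}\label{lem:all}
Let $f_\kappa$ be a family of smooth vector fields depending affinely on $\kappa\in\R^r$. If $f_\kappa$ is super-linearizable for a set of $\kappa$ of positive measure, there is an $N$ such that the maps $x,\cL_{f_\kappa}x,\dots,\cL_{f_\kappa}^Nx$ are linearly dependent for every $\kappa$. In particular, every $f_\kappa$ is super-linearizable.
\end{lemma}

\begin{proof}
For fixed $N$, these maps are polynomials in $\kappa$, and their coefficients span a finite-dimensional subspace of $C^\infty(\R^n,\R^n)$. In a basis of that subspace they are the columns of a matrix with entries in $\R[\kappa]$. The set $Z_N$ on which they are dependent is therefore algebraic. By Lemma~\ref{lem:basic}, $f_\kappa$ is super-linearizable exactly when $\kappa\in\bigcup_NZ_N$. Some $Z_N$ thus has positive measure and equals $\R^r$.
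\end{proof}

The next result reduces the Hurwitz case to the polynomial one. Its last step is the usual argument for the uniqueness of Koopman eigenfunctions at a stable equilibrium; see~\cite{kr}.

\begin{proposition}\label{prop:poly}
If $A$ is Hurwitz and item (1) of Theorem~\ref{th:main} holds, then each $p_i$ is a polynomial.
\end{proposition}

\begin{proof}
Fix $i$, write $g=g_i$ and $p=p_i$, and let $\cL_\varepsilon$ be the Lie derivative along $Ax+D+\varepsilon gp$. By Lemma~\ref{lem:all}, the maps $\cL_\varepsilon^kx$, $k\le N$, are dependent for every $\varepsilon$, and hence over the field $\R(\varepsilon)$. We therefore have
\begin{equation}\label{eq:rel}
\sum_kc_k(\varepsilon)\,\cL_\varepsilon^kx=0
\end{equation}
with polynomials $c_k$ that do not all vanish at $0$. Let $K$ be the largest index with $c_K(0)\ne0$. Setting $\varepsilon=0$ shows that $K\ge1$. By induction on $k$,
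$$\cL_\varepsilon^kx=\cL_0^kx+\varepsilon\sum_{a+b=k-1}A^ag\,\cL_0^bp+O(\varepsilon^2).$$
The terms of order one in~\eqref{eq:rel} show that $\sum_{k\le K}c_k(0)\sum_{a+b=k-1}A^ag\,\cL_0^bp$ is an affine map. The highest derivative of $p$ in this sum is $\cL_0^{K-1}p$, with coefficient $c_K(0)g\ne0$. Thus some nonzero polynomial in $\cL_0$ sends $p$ to an affine function. The affine functions form a finite-dimensional $\cL_0$-invariant space, so $\mu(\cL_0)p=0$ for some nonzero polynomial $\mu$.

Move the origin to the equilibrium of $Ax+D$, and choose $\alpha>0$ with $\|e^{tA}\|=O(e^{-\alpha t})$. Choose $l$ so that every root of $\mu$ has real part greater than $-(l+1)\alpha$. Let $\rho$ be the difference between $p$ and its Taylor polynomial of degree $l$ at the new origin. The operator $\cL_0$ preserves both the polynomials of degree at most $l$ and the functions with zero $l$-jet. Hence $\mu(\cL_0)\rho=0$. For each $x$, the function $\rho(e^{tA}x)$ is then annihilated by $\mu(\partial)$ and is $O(e^{-(l+1)\alpha t})$ as $t\to+\infty$. By the choice of $l$ it vanishes identically, so $\rho=0$.
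\end{proof}

For sufficiency we use a weighted degree, as is customary for triangular systems. The feedback graph supplies a triangular form with only $r+1$ blocks.

\begin{proposition}\label{prop:cascade}
Assume that $\Gamma$ has no cycle and that the $p_i$ are polynomials of degree at most $d$, where $d\ge2$. Then one linear change of variables puts all the $f_\kappa$ in cascade form. Moreover, there is a space of polynomials of degree at most $d^r$ that contains the affine functions and is invariant under every $\cL_{f_\kappa}$.
\end{proposition}

\begin{proof}
Number the nodes so that $i<j$ for every edge $i\to j$. The subspaces $S_j:=\cC_j+\dots+\cC_r$ are nested and $A$-invariant. Choose linear coordinates $(x^0,\dots,x^r)$, with some blocks possibly empty, such that $S_j=\{x^0=\dots=x^{j-1}=0\}$. In these coordinates:
\begin{itemize}
\item the $j$th block of $Ax$ depends only on $x^0,\dots,x^j$;
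\item the blocks $0,\dots,j-1$ of $g_j$ vanish;
\item $p_j$ depends only on $x^0,\dots,x^{j-1}$, because $\dd p_j$ vanishes on $S_j$.
\end{itemize}
Hence $f_\kappa$ is in cascade form.

Give the variables in $x^j$ the weight $d^j$. Then $p_j$ has weighted degree at most $d^j$, and so does the $j$th block of $f_\kappa$. Thus $\cL_{f_\kappa}$ does not increase weighted degrees. The polynomials of weighted degree at most $d^r$ form the required space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume (1). By Lemma~\ref{lem:all}, every $f_\kappa$ is super-linearizable. The $p_i$ are polynomials, by assumption or by Proposition~\ref{prop:poly}. Suppose that $\Gamma$ has a cycle, and take a shortest one. There are no further edges among its nodes, since any such edge would produce a shorter cycle. Set $\kappa_i=1$ at its nodes and $\kappa_i=0$ elsewhere. The feedback graph of the remaining terms consists of this cycle alone, which contradicts Theorem~\ref{th:loop}. This proves (2).

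Assume (2). Proposition~\ref{prop:cascade} gives the cascade form, and a basis $(1,x,P)$ of its invariant space gives (3). Clearly (3) implies (1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:structural}]
If no cycle contains a nonlinear edge, then for each $f\in\spn\mathcal M$ all the entries $\partial f_b/\partial x_a$ along cycles are constant, and~\cite[Theorem 1]{bc} applies.

Conversely, suppose that the super-linearizable fields have positive measure. By Lemma~\ref{lem:all}, they fill $\spn\mathcal M$. Let $Ax$ be the sum of the linear elements of $\mathcal M$, let $D=0$, and let the $g_ip_i$ be the elements of degree at least two. By Theorem~\ref{th:main}, the corresponding graph $\Gamma$ has no cycle.

Suppose that a cycle of the dependency graph has nonlinear edges $a_1\to b_1,\dots,a_k\to b_k$, listed in order, with $k\ge1$. Let $x^{\alpha(l)}e_{b_l}$ be a nonlinear monomial field responsible for the $l$th one, with indices taken modulo $k$. The cycle joins $b_l$ to $a_{l+1}$ by $q\ge0$ edges that come from linear monomials. As $A$ has nonnegative entries, $A^qe_{b_l}$ is nonnegative and its entry $a_{l+1}$ is positive. The derivative of $x^{\alpha(l+1)}$ along this vector is positive at $(1,\dots,1)$. These monomial fields therefore form a closed walk in $\Gamma$, a contradiction.
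\end{proof}

\subsection{Proof of Theorem~\ref{th:one}}

Let $\cF$ be the field of quotients of exponential polynomials. Call $h\in\cF$ {\em tame} if it is bounded near infinity on all but finitely many rays from the origin of $\C$.

\begin{lemma}\label{lem:tame}
The tame elements form a ring that is closed under differentiation and contains $h'/h$ for every nonzero $h\in\cF$. A tame entire function is constant.
\end{lemma}

\begin{proof}
Let $h$ be a nonzero exponential polynomial. On all but finitely many rays, the numbers $\operatorname{Re}(\lambda t)$ attached to its exponents are distinct. On such a ray one term dominates the others exponentially, and $h'/h$ tends to its exponent. Thus $h'/h$ is tame, and the same follows for every nonzero $h\in\cF$. The tame elements clearly form a ring, and $h'=(h'/h)h$ gives closure under differentiation.

An entire quotient of entire functions of order at most one has order at most one. If it is tame, it is bounded on finitely many rays that cut the plane into sectors of opening less than $\pi$. By the Phragm\'en--Lindel\"of principle it is bounded, hence constant.
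\end{proof}

Let $f=Ax+D+gp$ be super-linearizable, with $\chi$ as in Lemma~\ref{lem:basic}. Then $W(t;x):=\det\dd\phi_t(x)$ is an exponential polynomial in $t$, and Liouville's formula reads
\begin{equation}\label{eq:liouville}
W'/W=\tr A+\dd p(\phi_t(x))\,g,\qquad t\in\R.
\end{equation}
The following argument is an elementary instance of the results of Frei and Wittich on linear equations with entire coefficients; see~\cite{laine}.

\begin{proposition}\label{prop:nozero}
If $W(\cdot\,;x)$ has no complex zero for any $x\in\R^n$, then $\dd p(x)A^kg\equiv0$ for all $k$.
\end{proposition}

\begin{proof}
The subspace $\cC=\spn\{A^kg\}$ is invariant under the variational equation. Let $\nu$ be its dimension. Choose a basis $v_0,\dots,v_{\nu-1}=g$ that puts $(A|_{\cC},g)$ in controller form, and set $b_j:=\dd p\,v_j$. On $\cC$, the variational equation becomes
\begin{equation}\label{eq:scalar}
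\eta^{(\nu)}+\sum_{j<\nu}\bigl(a_j-b_j(\phi_t(x))\bigr)\eta^{(j)}=0,
\end{equation}
with constants $a_j$. By~\eqref{eq:flow}, all its solutions satisfy $\chi(\partial)\eta=0$.

Fix $x$ and a basis $\eta_1,\dots,\eta_\nu$ of solutions. Let $W_k$ be the Wronskian of the first $k$ of them, with $W_0=1$. By Abel's formula and~\eqref{eq:liouville}, $W_\nu$ is the product of $W$ and an exponential, so it has no zeros. By Cramer's rule, the coefficients of~\eqref{eq:scalar} extend to entire functions. On the other hand, the operator in~\eqref{eq:scalar} has the Frobenius factorization
$$\Bigl(\partial-\frac{h_\nu'}{h_\nu}\Bigr)\cdots\Bigl(\partial-\frac{h_1'}{h_1}\Bigr),\qquad h_k=\frac{W_k}{W_{k-1}}\in\cF.$$
By Lemma~\ref{lem:tame}, its coefficients are tame, and hence constant in $t$.

It follows that every root of $\lambda^\nu+\sum_j(a_j-b_j(x))\lambda^j$ is a root of $\chi$. Each continuous function $b_j$ therefore takes finitely many values on $\R^n$, and so $b_j\equiv b_j(0)=0$.
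\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Let $f$ be super-linearizable. Under either hypothesis, the right-hand side of~\eqref{eq:liouville} extends to an entire function of $t$. Hence $W$ has no zeros, and Proposition~\ref{prop:nozero} gives (i).

It remains to show that, given (i), super-linearizability is equivalent to (ii). The functions invariant under translation by $\cC$ include $p$ and are preserved by $\cL_{Ax+D}$. On these functions $\cL_f=\cL_{Ax+D}$. Thus $V_f$ is spanned by the affine functions and the $\cL_{Ax+D}^kp$, and Lemma~\ref{lem:basic} applies. For a polynomial $p$, (ii) holds because $\cL_{Ax+D}$ does not increase degrees.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lure}}

We use the following theorem of Ax~\cite{ax}. If $w_1,\dots,w_l$, with $l\ge1$, are holomorphic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants, then $\C(w_1,\dots,w_l,e^{w_1},\dots,e^{w_l})$ has transcendence degree at least $l+1$ over $\C$.

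\begin{proof}[Proof of Theorem~\ref{th:lure}]
Affine systems are super-linearizable. Suppose that the system is super-linearizable and that $\psi$ is not affine. Move the affine part of $\psi$ into $A$ and a constant term $D$, which preserves controllability and observability. The conclusion of Proposition~\ref{prop:nozero} fails for $p(x)=\psi(cx)$, so the set
$$\Omega:=\{x\in\R^n:\ W(\cdot\,;x)\mbox{ has a complex zero}\}$$
is nonempty. It is open by Rouch\'e's theorem, and it is invariant under the flow. By~\eqref{eq:liouville}, $cg\ne0$, and we rescale $g$ and $\psi$ so that $cg=1$.

Set $y:=c\phi_t(x)$ and $u:=\psi(y)=y'-cA\phi_t(x)-cD$. The functions $y$, $u$, $W$ and their derivatives in $x$ are exponential polynomials in $t$. The nonzero exponents of $y$ and $u$ are roots of $\chi$. By~\eqref{eq:liouville}, $\psi'(y(t))$ extends to the tame function
$$q:=W'/W-\tr A.$$
For $x\in\Omega$ it has a pole, so $y$ is not constant. Write $c(\lambda I-A)^{-1}g=\beta(\lambda)/\alpha(\lambda)$, where $\alpha$ is the characteristic polynomial of $A$ and $\beta$ is monic of degree $n-1$. Then
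\begin{equation}\label{eq:io}
\alpha(\partial)y=\beta(\partial)u+\mbox{const}.
\end{equation}

\step{Step 1: We have $n=2$. At each pole of $q$, the residue is an integer $a\ge3$ and $y'$ has a simple zero.}

Let $t_0$ be a pole of $q$. It is simple, and its residue $a$ is the order of $W$ at $t_0$. All orders in this step are taken at $t_0$. For $v\in\C^n$, let $\xi=\dd\phi_t(x)v$ and $\eta_v=c\xi$. Then $\xi'=A\xi+gq\eta_v$. Since $\xi$ is entire, $\eta_v(t_0)=0$. If $\eta_v\equiv0$, then $\xi'=A\xi$, and $v=0$ by observability. The $\eta_v$ thus form an $n$-dimensional space, and its nonzero elements have exactly $n$ distinct orders, all positive. We also have $\alpha(\partial)\eta_v=\beta(\partial)(q\eta_v)$. If $\eta_v$ has order $e\ge n$, the coefficients of $(t-t_0)^{e-n}$ give
$$e(e-1)\cdots(e-n+1)=a(e-1)\cdots(e-n+1),$$
so $e=a$. Hence the orders are $1,\dots,n-1$ and $a$, with $a\ge n$.

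The function $y'=\eta_{f(x)}$ has some order $e_0\ge1$. Therefore $\psi''(y(t))$ extends to $q'/y'$, which has a pole of order $e_0+2$. Let $\nabla_v$ denote the derivative in $x$ along $v$, extended linearly to complex $v$. Differentiating $u=\psi(y)$ twice and~\eqref{eq:liouville} once, we get
$$\nabla_v^2u=\frac{q'}{y'}\,\eta_v^2+q\,\nabla_v^2y,\qquad \frac{q'}{y'}\,\eta_v=\Bigl(\frac{\nabla_vW}{W}\Bigr)'.$$
These hold for real $t$, and hence as identities of meromorphic functions. In the first, take $\eta_v$ of order one. The term $(q'/y')\eta_v^2$ has a pole of order $e_0$, while the other two terms have at most simple poles. Thus $e_0=1$. The right-hand side of the second identity is a derivative, so it cannot have a simple pole. Thus no $\eta_v$ has order two, which forces $n=2$ and $a\ge3$.

By observability, $x\mapsto(y(0),y'(0))=(cx,\ cAx+cD+\psi(cx))$ is now a diffeomorphism of $\R^2$.

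\step{Step 2: For all $x$ in some nonempty open subset $\Omega_0$ of $\Omega$, the curve $(y(t),u(t))$ lies on one fixed irreducible algebraic curve.}

Since $\Omega$ is invariant, we can pick $x_*\in\Omega$ whose functions $y_*,u_*$ satisfy $y_*'(0)\ne0$. Suppose that $y_*$ and $u_*$ are algebraically independent over $\C$. Then they are not both polynomials, so one of them has a nonzero exponent. Choose $x$ with $y(0)=y_*(0)$ and $y'(0)\neq0$ such that $\gamma:=y_*'(0)/y'(0)$ is not a ratio of two nonzero roots of $\chi$. There is an analytic germ $\tau$ with $\tau(0)=0$ and $\tau'(0)=\gamma$ such that $y(\tau(t))=y_*(t)$. Applying $\psi$ for real $t$ gives $u(\tau(t))=u_*(t)$.

Let $\lambda_1,\dots,\lambda_k$ be a basis of the additive group generated by the roots of $\chi$. The fields $\C(t,e^{\lambda_1t},\dots,e^{\lambda_kt})$ and $\C(\tau,e^{\lambda_1\tau},\dots,e^{\lambda_k\tau})$ each have transcendence degree at most $k+1$, and both contain $y_*$ and $u_*$. Together they generate a field of transcendence degree at most $2k$. By Ax's theorem, the $2k$ germs $\lambda_jt$, $\lambda_j\tau$ are dependent over $\mathbb Q$ modulo constants. Hence $\tau$ is affine, that is, $\tau=\gamma t$. Comparing exponents in $y(\gamma t)=y_*(t)$ and $u(\gamma t)=u_*(t)$ contradicts the choice of $\gamma$.

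So $Z(y_*,u_*)=0$ for an irreducible polynomial $Z$. Then $Z(w,\psi(w))=0$ for real $w$ near $cx_*$. By analytic continuation in $t$, $Z(y,u)=0$ for all $x$ near $x_*$.

\step{Step 3: Conclusion.}

Let $x\in\Omega_0$. The nonconstant entire curve $(y,u)$ lifts to the normalization of the affine curve $\{Z=0\}$. By Picard's theorem, this normalization is $\C$ or $\C\setminus\{0\}$. Thus
$$y=Y(\zeta),\qquad u=U(\zeta),\qquad q=U'(\zeta)/Y'(\zeta),$$
where $Y$ and $U$ do not depend on $x$, and are polynomials in the first case and Laurent polynomials in the second. The function $\zeta(t)$ is entire. It is rational in $y$ and $u$, so it lies in $\cF$. We claim that
\begin{equation}\label{eq:zeta}
\zeta'=h\zeta+h_0,
\end{equation}
where the constants $(h,h_0)$ belong to a countable set that does not depend on $x$.

In the second case $\zeta$ has no zeros, so $\zeta'/\zeta$ is constant by Lemma~\ref{lem:tame}. This gives~\eqref{eq:zeta} with $h_0=0$.

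In the first case, since $q$ has a pole, $\zeta$ takes a value $\zeta_1$ that is a pole of $U'/Y'$. Let $t_1$ be any point with $\zeta(t_1)=\zeta_1$, and set $\sigma:=\zeta'(t_1)$. By Step~1, $y'=Y'(\zeta)\zeta'$ has a simple zero at $t_1$. So $Y''(\zeta_1)\sigma\ne0$, and the residue of $q$ at $t_1$ is
\begin{equation}\label{eq:res}
a=\frac{U'(\zeta_1)}{Y''(\zeta_1)\,\sigma}\in\{3,4,\dots\}.
\end{equation}
Evaluating~\eqref{eq:io} at $t_1$ shows that $Y''(\zeta_1)\sigma^2-U'(\zeta_1)\sigma$ does not depend on the choice of $t_1$. Two distinct values of $\sigma$ would therefore add up to $U'(\zeta_1)/Y''(\zeta_1)$. Their residues would satisfy $1/a+1/\tilde a=1$, which~\eqref{eq:res} excludes. So $\sigma$ is the same for all $t_1$, and
$$h:=\frac{\zeta'-\sigma}{\zeta-\zeta_1}$$
is entire. It is also tame. Indeed, $\zeta'/(\zeta-\zeta_1)$ is a logarithmic derivative, and $\zeta$ stays away from $\zeta_1$ wherever the tame function $q$ is bounded. By Lemma~\ref{lem:tame}, $h$ is constant, which gives~\eqref{eq:zeta} with $h_0=\sigma-h\zeta_1$.

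In both cases, if $h\ne0$, then $y$ is a nonconstant Laurent polynomial in $e^{ht}$, so a nonzero integer multiple of $h$ is a root of $\chi$. There are finitely many choices for $\zeta_1$ and, by~\eqref{eq:res}, countably many for $\sigma$. This proves the claim.

Hence, for $x\in\Omega_0$, the point $(y(0),y'(0))$ lies on one of countably many algebraic curves $w\mapsto(Y(w),\,Y'(w)(hw+h_0))$. Their real points have measure zero in $\R^2$. But the points $(y(0),y'(0))$ fill an open set, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hidden}}

\begin{proof}
We first write the cascade $f$ with exactly $r$ nonlinear terms and an acyclic feedback graph. Let $A=\dd f(0)$ and, in cascade coordinates, let $S_j=\{x^0=\dots=x^{j-1}=0\}$. Then $AS_j\subseteq S_j$ and $\dd F(x)S_j\subseteq S_{j+1}$. Choose a basis $g_1,\dots,g_r$ of $\mathcal G:=\spn F(\R^n)$ that contains a basis of each $\mathcal G\cap S_j$, and write $F=\sum_ig_ip_i$. Let $l(i)$ be the largest $j$ with $g_i\in S_j$.

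For $v\in S_j$, the vector $\sum_ig_i\,\dd p_i(x)v$ lies in $\mathcal G\cap S_{j+1}$. Hence $\dd p_i(x)v=0$ whenever $l(i)\le j$. Since $\cC_k\subseteq S_{l(k)}$, an edge $k\to i$ forces $l(i)>l(k)$, and the graph has no cycle. By Proposition~\ref{prop:cascade}, $V_f$ consists of polynomials of degree at most $d^r$. By Lemma~\ref{lem:basic}, $\dim V_f=n+r+1+m_h(f)$. The first assertion and the upper bound follow.

For the lower bound, let $N=n-r$, and choose $\lambda_1,\dots,\lambda_N\in(-1,0)$ linearly independent over $\mathbb Q$. With $y_0:=z_1+\dots+z_N$, consider the cascade
$$\dot z_k=\lambda_kz_k\quad(1\le k\le N),\qquad \dot y_j=-d^r\,y_j+y_{j-1}^d\quad(1\le j\le r).$$
It has degree $d$ and $m_v=r$. Take $z_k=e^{\lambda_kt}$. We have $\langle\alpha,\lambda\rangle+d^r>0$ for every multi-index $\alpha$ with $|\alpha|\le d^r$. By induction on $j$, there is therefore a trajectory with
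$$y_j(t)=\sum_{|\alpha|=d^j}c_{j,\alpha}\,e^{\langle\alpha,\lambda\rangle t},\qquad c_{j,\alpha}>0.$$
The restrictions of the elements of $V_f$ to this trajectory form a space that is closed under differentiation and contains $y_r$. It therefore contains each of the $\binom{N-1+d^r}{d^r}$ distinct exponentials in $y_r$, which gives the lower bound on $\dim V_f$.
\end{proof}

\section{Summary and outlook}

For polynomial systems, and for smooth systems with a Hurwitz linear part, we have determined when a super-linearization exists for a set of gains of positive measure. The visible observables must be polynomials with no feedback among them. In that case the system is a cascade, and the degree of its hidden observables is bounded in terms of the degree and the number of the visible ones, independently of the dimension. Within these two classes, a system with nonlinear feedback can have an exact finite-dimensional linear model containing its state only when its gains lie in a set of measure zero. For an isolated polynomial loop, and for a minimal Lur'e loop of order at least two, no choice of nonzero gains gives one.

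We have not described the exceptional gains at which overlapping loops cancel. Identity~\eqref{eq:closed} remains valid there and may help to classify them. We also do not know whether the bound $d^r$ of Theorem~\ref{th:hidden}, or any bound depending only on $d$ and $r$, holds for the super-linearizable polynomial systems that are not cascades.

\end{document}
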